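\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand\eq[1]{(\ref{eq:#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\medskip}

\begin{document}

\title{Nearly minimizing all nondecreasing convex functions at once subject to a stochastic bound and several expectation constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kella observed that, under the constraints $0\le\tau\le T$ and $E\tau=\alpha$, one random variable minimizes $E\psi(\tau)$ for all strictly convex $\psi$. We determine how much of this property survives when $T$ is integrable and the second constraint is $EA\tau=\alpha$, where $A$ is a random vector with finitely many values. A single solution is within an explicit factor $\kappa(A)$ of the optimum for all nondecreasing convex $\psi$ with $\psi(0)=0$. On a nonatomic space no smaller factor works for all $T$ and $\alpha$, even if only the $L^p$ norms are to be minimized. When the mean is prescribed on the whole space and on each of $m$ events, the worst factor is $m^{(1/2+o(1))m}$. We also consider a table with $n$ rows and prescribed margins, where $T$ is constant on each cell and the cell probabilities within a column differ by a factor of at most $\rho$. With the factor applied to the argument of $\psi$, its worst value is of exact order $\min\{n,\sqrt{n\rho}\}$. In particular, the order is $\sqrt n$ for $n\times n$ equally likely cells. Applications to copulas and to hypothesis testing are given.
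\end{abstract}

\noindent{\bf Keywords:} Increasing convex order. Simultaneous optimization. Circuit imbalance. Transportation with capacities. Least favorable distribution.

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 90C15, 60E15, 90C08.

\section{Introduction}
This work is motivated by Section~3 of Jacobovic and Kella \cite{JK}. Let $T$ be a nonnegative random variable with a finite mean and consider minimizing $E\psi(\tau)$ subject to $0\le\tau\le T$ and $E\tau=\alpha$. Their Corollary~3 gives a solution of the form $t\wedge T$, where the constant $t$ is the same for every strictly convex $\psi$. Thus one may act optimally without knowing the cost function. They point out that this may fail when the cost is stochastic, and their Corollary~1 treats a weighted constraint $EA\tau=\alpha$, whose solution does depend on the cost. Here $A$ is allowed to be a vector, and we ask how close to optimal a solution can be if it is chosen without knowing $\psi$. The same question arises in the calibration of survey weights, where the totals are given but the convex criterion is a matter of choice (see, \textit{e.g.}, \cite{DS}).

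Most of the earlier work is about exact simultaneous optimality. For existence results in network flows, base polyhedra and robust testing see, \textit{e.g.}, \cite{DR,Fujishige,HS,Veinott}. For characterizations of the feasible sets that have such a property see \cite{KS,SU}. Approximate simultaneous optimality is studied in, among others, \cite{AERW,GM,GMS}, where the guarantees concern particular scheduling and location problems or depend on the number of coordinates, which is the number of outcomes in the present setting. Our first result is an exact formula for the worst factor, for every $A$ with finitely many values on a nonatomic space. The formula involves only the linear dependences among these values. The second result is about two prescribed margins. For an $n\times n$ table the first result gives the factor $n$. We show that if the cells are equally likely and $T$ is constant on each of them, then a different solution is within a factor $O(\sqrt n)$ in all Orlicz norms at once, and that the order $\sqrt n$ cannot be improved for the class of nondecreasing convex costs. To the best of our knowledge both results are new. The tools that we borrow are credited where they are used.

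Section~\ref{sec:main} contains the two theorems and their proofs. Section~\ref{sec:multiplier} is about a convex cost with a random multiplier. Section~\ref{sec:events} deals with means that are prescribed on several events. There we show that either the constraints split into separate copies of the problem in \cite{JK} or the worst factor is at least two, and that it may grow faster than exponentially in the number of events. In Section~\ref{sec:copula} we construct an integrable bound on copula densities under which no finite factor is possible. Finally, Section~\ref{sec:testing} gives a criterion for general compact convex feasible sets on a finite space, which is an approximate version of the Huber--Strassen theorem for a simple null hypothesis.

\section{The main results}\label{sec:main}
We write $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, $x^+=x\vee0$ and $x^-=(-x)^+$. For vectors and matrices these are taken coordinatewise. Also, $E[\zeta;B]=E\zeta1_B$, and inequalities between random variables hold almost surely. Let $\Psi$ be the class of nondecreasing convex functions $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.

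In this section $T\ge0$ satisfies $ET<\infty$ and $A$ is a random vector with values in a finite set $\mathcal A$, each of which has positive probability. For a vector $\alpha$, the feasible set is
\begin{equation}\label{eq:F}
\mathcal F=\{\tau\,|\,0\le\tau\le T,\ EA\tau=\alpha\}\,,
\end{equation}
and it is always assumed to be nonempty. For $c\ge1$, call $\tau\in\mathcal F$ {\em $c$-universal} if
\begin{equation}\label{eq:inside}
E\psi(\tau/c)\le E\psi(\sigma)\,,\qquad\forall\,\sigma\in\mathcal F,\ \psi\in\Psi\,.
\end{equation}
Such a $\tau$ is within a factor $c$ of the optimum in every Orlicz norm. In particular,
\begin{equation}\label{eq:Lp}
\|\tau\|_p\le c\|\sigma\|_p\,,\qquad\forall\,\sigma\in\mathcal F,\ p\in[1,\infty)\,.
\end{equation}
Since $\psi(t/c)\le\psi(t)/c$, a sufficient condition for \eq{inside} is
\begin{equation}\label{eq:outside}
E\psi(\tau)\le cE\psi(\sigma)\,,\qquad\forall\,\sigma\in\mathcal F,\ \psi\in\Psi\,.
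\end{equation}
When the constraints determine $E\tau$, a $1$-universal solution is a least element of $\mathcal F$ in the convex order, as in \cite{JK}. The following criterion is classical.

\begin{lemma}\label{lem:stoploss}
A random variable $\tau\in\mathcal F$ is $c$-universal if and only if
\begin{equation}\label{eq:stoploss}
E(\tau-ch)^+\le cE(\sigma-h)^+\,,\qquad\forall\,\sigma\in\mathcal F,\ h\ge0\,.
\end{equation}
It satisfies \eq{outside} if and only if $E(\tau-h)^+\le cE(\sigma-h)^+$ for all such $\sigma$ and $h$.
\end{lemma}

\begin{proof}
The functions $(t-h)^+$ belong to $\Psi$. Conversely, every $\psi\in\Psi$ has the form $\psi(t)=\int_{[0,\infty)}(t-h)^+\nu(dh)$, where $\nu[0,h]$ is the right derivative of $\psi$ at $h$. Now apply Tonelli's theorem.
\end{proof}

A {\em dependence} is a vector $z\in\mathbb R^{\mathcal A}$ with $\sum_{a\in\mathcal A}z_aa=0$. A {\em circuit} is a nonzero dependence whose support is minimal under inclusion. Every dependence whose support is contained in that of a circuit is a multiple of that circuit. We will also use the conformal decomposition of \cite{Rockafellar}: every dependence $v$ is a finite sum of circuits $z^k$ such that
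\begin{equation}\label{eq:conformal}
v^+=\sum_k(z^k)^+\qquad\text{and}\qquad v^-=\sum_k(z^k)^-\,.
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa=\kappa(A)=1\vee\max\left\{\frac{\sum_{b\in\mathcal A}z_b^+}{|z_a|}\ \middle|\ z\text{ is a circuit},\ z_a<0\right\},
\end{equation}
with $\kappa=1$ when there are no circuits. This is a one-sided $\ell_1$ variant of the circuit imbalance measure, which is combined with \eq{conformal} to prove proximity theorems in linear programming (see, \textit{e.g.}, \cite{ENV}).

\begin{theorem}\label{th:main1}
\begin{enumerate}
\item[(i)] There are constants $t_a\in[0,\infty]$, $a\in\mathcal A$, such that $\tau=t_A\wedge T$ belongs to $\mathcal F$ and satisfies \eq{outside} with $c=\kappa$.
\item[(ii)] If the probability space is nonatomic and $1\le c<\kappa$, then there are a bounded $T$ and a vector $\alpha$ for which $\mathcal F$ is nonempty and no $\tau\in\mathcal F$ satisfies \eq{Lp}.
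\end{enumerate}
\end{theorem}

Note that (i) concerns the strongest of the requirements \eq{inside}--\eq{outside} and (ii) concerns the weakest. Hence, on a nonatomic space, all three have the same worst factor over $T$ and $\alpha$. The solution in (i) is lexicographic, in the spirit of \cite{DR,Fujishige}. For $A=1$ it is the solution of \cite{JK}.

\medskip
\begin{proof}
(i) Let $u_a(t)=E[t\wedge T;A=a]$ and let $\bar T_a\in[0,\infty]$ be the essential supremum of $T$ on $\{A=a\}$. Then $u_a$ is an increasing homeomorphism from $[0,\bar T_a]$ onto $[0,u_a(\infty)]$. For $\sigma\in\mathcal F$, the masses $E[\sigma;A=a]$ form a point of the polytope
\[
\mathcal P=\Big\{x\in\mathbb R^{\mathcal A}\ \Big|\ 0\le x_a\le u_a(\infty)\ \ \forall a,\ \ \sum_ax_aa=\alpha\Big\}\,.
\]
Call $u_a^{-1}(x_a)\in[0,\bar T_a]$ the {\em level} of $a$ under $x$. Choose $x\in\mathcal P$ so that the vector of levels, sorted in nonincreasing order, is lexicographically minimal. This is possible by compactness and continuity. Let $t_a$ be the levels under $x$. Then $\tau=t_A\wedge T$ has masses $x$, so that $\tau\in\mathcal F$.

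Fix $h\ge0$ and $\sigma\in\mathcal F$ with masses $y$, and let $S=\{a\,|\,t_a>h\}$. We claim that
\begin{equation}\label{eq:exchange}
\sum_{a\in S}(x_a-y_a)^+\le\kappa\sum_{a\in S}(y_a-x_a)^+\,.
\end{equation}
Let $z$ be a circuit in a conformal decomposition of $x-y$. Suppose that $z$ has a positive entry in $S$ but no negative entry in $S$. For $\epsilon\in(0,1)$, every coordinate of $x-\epsilon z$ lies between those of $x$ and $y$, so $x-\epsilon z\in\mathcal P$. In passing from $x$ to $x-\epsilon z$, no level in $S$ rises and at least one falls. For small $\epsilon$, the levels in $S$ remain larger than all the others. This contradicts the choice of $x$. Therefore, if $z$ has a positive entry in $S$ then it also has a negative one, and \eq{kappa} gives
\[
\sum_{a\in S}z_a^+\le\kappa\sum_{a\in S}z_a^-\,.
\]
This is trivially true also when $z$ has no positive entry in $S$. Summing over the decomposition gives \eq{exchange}.

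For $a\in S$ we have $x_a\ge u_a(h)$. Thus, with $d_a=(x_a\wedge y_a-u_a(h))^+$,
\[
x_a-u_a(h)\le(x_a-y_a)^++d_a\,,\qquad (y_a-u_a(h))^+=(y_a-x_a)^++d_a\,.
\]
Moreover, $\sigma\le(\sigma-h)^++h\wedge T$ implies that $(y_a-u_a(h))^+\le E[(\sigma-h)^+;A=a]$. Together with \eq{exchange} and $\kappa\ge1$, this yields
\[
E(\tau-h)^+=\sum_{a\in S}(x_a-u_a(h))\le\kappa\sum_{a\in S}(y_a-u_a(h))^+\le\kappa E(\sigma-h)^+\,,
\]
and (i) follows from Lemma~\ref{lem:stoploss}.

(ii) Take a circuit $z$ and a value $a_0$ with $z_{a_0}=-1$ and $\sum_az_a^+=\kappa$. Let $H>c$ and $\eta>0$, to be chosen later. For $a$ in the support of $z$, set
\[
H_a=\begin{cases}1&z_a>0\,,\\ H&a=a_0\,,\\ \eta&z_a<0,\ a\ne a_0\,.\end{cases}
\]
Since the space is nonatomic, for small $\delta>0$ there are events $B_a\subset\{A=a\}$ with $P(B_a)=\delta|z_a|/H_a$. Let
\[
\sigma_0=\sum_{z_a>0}1_{B_a}\,,\qquad\sigma_1=\sum_{z_a<0}H_a1_{B_a}\,,\qquad T=\sigma_0+\sigma_1\,,\qquad\alpha=\delta\sum_az_a^+a\,.
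\]
The masses of $\sigma_0$ and $\sigma_1$ are $\delta z^+$ and $\delta z^-$, so both are feasible. Since $z$ is a circuit, the masses of any $\tau\in\mathcal F$ are $\delta(z^+-\theta z)$ for some $\theta\in[0,1]$. The average of $\tau$ is then $\theta H$ on $B_{a_0}$ and $1-\theta$ on $\{\sigma_0=1\}$, and the latter event has probability $\delta\kappa$.

Assume that $\tau$ satisfies \eq{Lp}. Comparing it with $\sigma_0$ and letting $p\to\infty$ gives $\theta H\le\|\tau\|_\infty\le c$. Comparing it with $\sigma_1$ and using Jensen's inequality gives, for each $p>1$,
\begin{equation}\label{eq:contr}
\kappa\left(1-\frac cH\right)^p\le\frac{E\tau^p}{\delta}\le\frac{c^pE\sigma_1^p}{\delta}\le c^p\Big(H^{p-1}+\eta^{p-1}\sum_az_a^-\Big)\,.
\end{equation}
Choose $H$ so that $\kappa(1-c/H)>c$. Next choose $p>1$ so close to $1$ that $\kappa(1-c/H)^p>c^pH^{p-1}$. Then \eq{contr} fails for small enough $\eta$.
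\end{proof}

We now turn to two margins. Let $I$ and $J$ be random variables with values in $\{1,\ldots,n\}$ and $\{1,\ldots,n'\}$, and assume that $w_{ij}=P(I=i,J=j)>0$ for each {\em cell} $(i,j)$. The constraints are
\begin{align}\label{eq:margins}
&0\le\tau\le T\,,\nonumber\\
&E[\tau;I=i]=\alpha_i\,,\qquad1\le i\le n\,,\\
&E[\tau;J=j]=\alpha'_j\,,\qquad1\le j\le n'\,.\nonumber
\end{align}
This is \eq{F} with $A$ the vector of indicators of the rows and the columns. The circuits are the multiples of the alternating $\pm1$ vectors on the cycles of the complete bipartite graph. Hence,
\begin{equation}\label{eq:kappatable}
\kappa=n\wedge n'\,.
\end{equation}
The example in Theorem~\ref{th:main1}(ii) uses events of very different probabilities. Our second main result identifies what can be gained when this is ruled out. For $\rho\ge1$, call the problem \eq{margins} {\em $\rho$-balanced} if $T$ is a function of $(I,J)$ and
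\begin{equation}\label{eq:balanced}
w_{ij}\le\rho\,w_{i'j}\,,\qquad\forall\,i,i',j\,.
\end{equation}
Nothing is assumed about the number of columns or about their probabilities.

Suppose that $T=T_{ij}$ on the cell $(i,j)$. Let $\mathcal P$ be the polytope of matrices $x$ with $0\le x_{ij}\le w_{ij}T_{ij}$, row sums $\alpha_i$ and column sums $\alpha'_j$, and denote
\[
f_h(x)=\sum_{i,j}(x_{ij}-hw_{ij})^+\,,\qquad e(h)=\min_{x\in\mathcal P}f_h(x)\,.
\]
If $\sigma\in\mathcal F$ has masses $x$, then $E(\sigma-h)^+\ge f_h(x)$, with equality when $\sigma=x_{IJ}/w_{IJ}$. By Lemma~\ref{lem:stoploss}, a $c$-universal solution exists if and only if some $x\in\mathcal P$ satisfies
\begin{equation}\label{eq:matrix}
f_{ch}(x)\le c\,e(h)\,,\qquad\forall\,h\ge0\,.
\end{equation}
The key to the upper bound is that $f_h$ can be minimized while removing little mass, except from a few cells in each column.

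\begin{lemma}\label{lem:span}
Let $x\in\mathcal P$ and $h\ge0$. Among the minimizers of $f_h$ on $\mathcal P$, let $y$ be nearest to $x$ in the $\ell_1$ distance. Then for every $s>0$ there is a set $N$ of cells, at most $s$ in each column, such that
\begin{equation}\label{eq:span}
\sum_{(i,j)\notin N}(x_{ij}-y_{ij})^+\le\left(1+\frac ns\right)f_h(x)\,.
\end{equation}
\end{lemma}

It will be important that $y$ does not depend on $s$. The counting step below is adapted from the bound on the number of edges used by an acyclic flow (see, \textit{e.g.}, \cite{KL}).

\medskip
\begin{proof}
Form a directed graph whose vertices are the rows and the columns. If $x_{ij}>y_{ij}$, draw an arc from column $j$ to row $i$. If $x_{ij}<y_{ij}$, draw an arc from row $i$ to column $j$. In both cases give it the flow $|x_{ij}-y_{ij}|$. Since $x$ and $y$ have the same margins, this flow is a circulation. Call an arc {\em heavy} if $x_{ij}>y_{ij}\ge hw_{ij}$ and {\em light} otherwise. The total flow on heavy arcs is at most $f_h(x)$.

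There is no directed cycle of light arcs. Indeed, on the cells of such a cycle we could move $y$ towards $x$ by a small $\epsilon$ and stay in $\mathcal P$. The entries that increase satisfy $y_{ij}<hw_{ij}$, so $f_h$ would not increase, and we would have a minimizer nearer to $x$. Thus the vertices can be arranged on a line so that all light arcs point to the right.

Cut the line immediately to the left of each of the $n$ rows. The flow that crosses a given cut to the right equals the flow that crosses it to the left. The latter uses only heavy arcs, so it is at most $f_h(x)$. Define the {\em span} of a light arc to be the number of cuts that it crosses. Summing over the cuts, the light arcs of span greater than $s$ carry a total flow of at most $nf_h(x)/s$.

Let $N$ consist of the cells of the light arcs that go from a column to a row and have span at most $s$. The light arcs that leave a given column have distinct positive integer spans, so $N$ has at most $s$ cells in each column. Every cell outside $N$ with $x_{ij}>y_{ij}$ corresponds to a heavy arc or to a light arc of span greater than $s$. This gives \eq{span}.
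\end{proof}

\begin{theorem}\label{th:main2}
Let $n\ge2$ and $\rho\ge1$, and denote $\gamma=n\wedge\sqrt{n\rho}$.
\begin{enumerate}
\item[(i)] Every feasible $\rho$-balanced problem \eq{margins} with $n$ rows has a $10\gamma$-universal solution.
\item[(ii)] There is a feasible $\rho$-balanced problem with $n$ rows in which a $c$-universal solution exists only if $c\ge\gamma/12$. For $\rho=1$ it may be taken to have $n\times n$ equally likely cells.
\end{enumerate}
\end{theorem}

The solution in (i) is built from the lowest threshold $h$ upwards, whereas the lexicographic solution gives priority to the highest one. Telescoping over geometrically spaced scales is a familiar device in real interpolation (see, \textit{e.g.}, the fundamental lemma in Section~3.3 of \cite{BL}).

\medskip
\begin{proof}
(i) When $\rho\ge n$, the claim follows from Theorem~\ref{th:main1} and \eq{kappatable}. Since $n\ge2$, it therefore suffices to prove \eq{matrix} with
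\[
c=6+(2+2\sqrt2)\sqrt{n\rho}\le10\sqrt{n\rho}\,.
\]
Note that $f_0$ is constant on $\mathcal P$ and equals the total mass, which we may assume to be positive. The function $e$ is continuous and nonincreasing, and it vanishes for large $h$. Hence there are $0=h_0<h_1<\cdots$ with
\[
e(h_k)=e_k:=2^{-k}e(0)\,,
\]
and they converge to a finite limit $h_\infty$. Take any $y^0\in\mathcal P$. Given $y^l$, let $y^{l+1}$ be a minimizer of $f_{h_{l+1}}$ that is nearest to $y^l$. Then $f_{h_{l+1}}(y^l)\le f_{h_l}(y^l)=e_l$. Let $x$ be a limit point of this sequence. By continuity $f_{h_\infty}(x)=0$, so the inequality in \eq{matrix} holds for $h\ge h_\infty$.

Now fix $h\in[h_k,h_{k+1})$ and note that $e_k\le2e(h)$. Denote
\[
s=\sqrt{2n/\rho}\,,\qquad\beta=\sum_{l=0}^\infty2^{-l/2}=2+\sqrt2\,,
\]
so that
\begin{equation}\label{eq:cs}
c=6+\beta\rho s=6+2\beta n/s\,.
\end{equation}
For each $l\ge k$, apply Lemma~\ref{lem:span} to the pair $y^l,y^{l+1}$ with $s_l=2^{-(l-k)/2}s$. Let $N$ be the union of the resulting sets. It has at most $\beta s$ cells in each column. Since $(y^k-x)^+\le\sum_{l\ge k}(y^l-y^{l+1})^+$, we obtain
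\begin{equation}\label{eq:telescope}
\sum_{(i,j)\notin N}(y^k_{ij}-x_{ij})^+\le\sum_{l\ge k}\left(1+\frac n{s_l}\right)e_l=\left(2+\frac{\beta n}s\right)e_k\,.
\end{equation}
Set $v_{ij}=y^k_{ij}\wedge(hw_{ij})$ and, for each column $j$,
\[
q_j=\beta sh\max_iw_{ij}\,,\qquad
r_j=\sum_i(y^k_{ij}-hw_{ij})^++\sum_{i|(i,j)\notin N}(y^k_{ij}-x_{ij})^+\,.
\]
The matrices $x$ and $y^k$ have the same column sums. Therefore,
\begin{equation}\label{eq:column}
\sum_i(x_{ij}-v_{ij})^+=\sum_i(y^k_{ij}-v_{ij})+\sum_i(v_{ij}-x_{ij})^+\le r_j+q_j\,,
\end{equation}
where $(v_{ij}-x_{ij})^+$ was bounded by $hw_{ij}$ on $N$ and by $(y^k_{ij}-x_{ij})^+$ outside $N$. By \eq{balanced} and \eq{cs} we have $chw_{ij}\ge v_{ij}+q_j$. The function $(t-q_j)^+$ is superadditive on $[0,\infty)$, so \eq{column} gives
\[
\sum_i(x_{ij}-chw_{ij})^+\le\sum_i\big((x_{ij}-v_{ij})^+-q_j\big)^+\le r_j\,.
\]
Summing over $j$ and using $f_h(y^k)\le e_k$, \eq{telescope} and \eq{cs}, we conclude that
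\[
f_{ch}(x)\le\sum_jr_j\le\left(3+\frac{\beta n}s\right)e_k\le c\,e(h)\,.
\]

(ii) Let $b,r$ be positive integers and $L=br$. The rows are a special row $0$ and groups $R_1,\ldots,R_L$ of $b$ rows each. The columns are a special column $0$ and groups $C_1,\ldots,C_L$ of $L$ columns each. Row $0$ and column $0$ have sum $1$, the other rows have sum $1/b$ and the other columns have sum $1/L$. Thus every group has total mass $1$. There are four kinds of cells on which $T$ is positive.
\begin{itemize}
\item The {\em corner} cell is $(0,0)$.
\item Each column of $C_1\cup\cdots\cup C_L$ has one {\em forward} cell. For $C_1$ these cells are in row $0$. For $C_l$ with $l\ge2$ they are in $R_{l-1}$, with $r$ of them in each row.
\item The {\em backward} cells are all those of $R_l\times C_l$, for $1\le l\le L$.
\item The {\em exit} cells are those of $R_L\times\{0\}$.
\end{itemize}
Condition \eq{matrix} is unaffected when all the $w_{ij}$ are multiplied by a constant, so we do not normalize them. Define $w$ and two matrices $x^0,x^1$ as follows.
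\[
\begin{array}{c|ccccc}
&\text{corner}&\text{forward}&\text{backward}&\text{exit}&\text{other}\\ \hline
w&1&1&r&r&1\\
x^0&0&1/L&0&1/b&0\\
x^1&1&0&1/(bL)&0&0
\end{array}
\]
Let $w_{ij}T_{ij}=x^0_{ij}+x^1_{ij}$. Both matrices belong to $\mathcal P$, and
\begin{equation}\label{eq:twotests}
f_{1/L}(x^0)=0\,,\qquad f_{1/L^2}(x^1)\le1\,.
\end{equation}
Let $x\in\mathcal P$ have mass $\theta$ in the corner. Going through the margins of row $0$, $C_1,R_1,C_2,\ldots$ in this order shows that, for each $l$, the forward cells of $C_l$ have total mass $1-\theta$ and its backward cells have total mass $\theta$. So the $L^2$ forward cells have total mass $L(1-\theta)$.

Assume that $x$ satisfies \eq{matrix}. The first part of \eq{twotests} forces $\theta\le c/L$. The second gives
\[
c\ge f_{c/L^2}(x)\ge L(1-\theta)-c\ge L-2c\,,
\]
that is, $c\ge L/3$.

Finally, take $r=\lfloor\rho\rfloor\wedge(n-1)$ and $b=\lfloor\sqrt{(n-1)/r}\rfloor$. The problem is $\rho$-balanced, it has $1+b^2r\le n$ rows, and
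\[
L\ge\frac12\sqrt{(n-1)r}\ge\frac14\sqrt{n(\rho\wedge n)}=\frac\gamma4\,.
\]
Add rows with $w=1$, $T=0$ and sum zero until there are $n$ rows. When $\rho=1$, all weights are equal and there are $1+b^2\le n$ columns, which may be completed to $n$ in the same way.
\end{proof}

\begin{remark}{\rm
The assumption that $T$ is constant on each cell cannot be dropped from Theorem~\ref{th:main2}(i). By Theorem~\ref{th:main1}(ii) and \eq{kappatable}, without it the worst factor is $n$, even for $n\times n$ equally likely cells.}
\end{remark}

\begin{remark}{\rm
Theorem~\ref{th:main2} determines the worst factor up to an absolute constant, uniformly in $n$ and $\rho$. We do not claim that the constants $10$ and $1/12$ are optimal.}
\end{remark}

The remaining sections contain applications and a complement.

\section{A convex function with a random multiplier}\label{sec:multiplier}
Perhaps the simplest stochastic cost is $Y\psi(\cdot)$, where $Y$ is a positive random variable. Assume that $Y$ has finitely many values and that the space is nonatomic, and consider
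\begin{align*}
\min\ &EY\psi(\tau)\\
\text{s.t.}\ &0\le\tau\le T\\
&E\tau=\alpha\,.
\end{align*}
Under the probability measure with density $Y/EY$, this is a problem with a deterministic cost and the constraints \eq{F}, where $A=EY/Y$. The circuits are the multiples of the vectors with two nonzero entries $z_a=1/a$ and $z_b=-1/b$. Hence,
\[
\kappa=\frac{\max Y}{\min Y}\,.
\]
The solution $t\wedge T$ of \cite{JK}, which disregards $Y$, is clearly within this factor of the optimum for every $\psi\in\Psi$. By Theorem~\ref{th:main1}(ii), no solution that is chosen without knowing $\psi$ has a better guarantee over all $T$ and $\alpha$, however it makes use of $Y$.

\section{Prescribing the mean on several events}\label{sec:events}
Suppose that $E\tau$ is prescribed, as in \cite{JK}, and that further constraints are added. That is, the first coordinate of $A$ equals $1$.

\begin{corollary}\label{cor:gap}
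Assume that $A$ has finitely many values and that its first coordinate equals $1$. If these values are linearly independent then $\kappa=1$. Otherwise, $\kappa\ge2$.
\end{corollary}

\begin{proof}
In the first case there are no circuits. In the second, take a circuit $z$. Its entries sum to zero. At least three of them are nonzero, since two distinct values of $A$ are linearly independent. Replacing $z$ by $-z$ if necessary, it has at least two negative entries, and one of these has absolute value at most $\frac12\sum_az_a^-=\frac12\sum_az_a^+$.
\end{proof}

In the first case the constraints fix $E[\tau;A=a]$ for every $a$, so the problem splits into separate copies of the one in \cite{JK}. On a nonatomic space, this is therefore the only way to add such constraints and keep an exactly universal solution for all $T$ and $\alpha$.

Now let $A=(1,1_{B_1},\ldots,1_{B_m})$, where $B_1,\ldots,B_m$ are events such that all $2^m$ values of $A$ have positive probability. For example, they may be determined by $m$ independent tosses of a fair coin. Write $\kappa_m=\kappa(A)$. Removing values of $A$ only removes circuits, so $\kappa_m$ is the worst factor over all systems of $m$ events. We have $\kappa_1=1$. For $m=2$ the only circuit, up to a multiple, is $(1,-1,-1,1)$, so $\kappa_2=2$.

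\begin{corollary}\label{cor:events}
As $m\to\infty$, $\kappa_m=m^{(1/2+o(1))m}$.
\end{corollary}

\begin{proof}
A circuit has $k+1$ nonzero entries for some $k\le m+1$. By Cramer's rule it can be scaled so that these are, up to sign, determinants of $k\times k$ matrices with entries in $\{0,1\}$. They are then integers, and by Hadamard's inequality their absolute values are at most $k^{k/2}$. Thus $\kappa_m\le(m+1)^{(m+3)/2}$.

Let $\chi(m)$ be the largest absolute value of an entry of $M^{-1}$, over all invertible $m\times m$ matrices $M$ with entries in $\{0,1\}$. Alon and V\~u \cite{AV} proved that $\chi(m)=m^{(1/2+o(1))m}$. Take $m$ so large that $\chi(m)>1$. Choose $M$, with columns $M_1,\ldots,M_m$, and a standard unit vector $u$ so that $v=M^{-1}u$ has an entry of absolute value $\chi(m)$. Then $u$ is not a column of $M$, and
\[
\sum_{i=1}^mv_i\,(1,M_i)+\Big(1-\sum_{i=1}^mv_i\Big)(1,0)-(1,u)=0\,.
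\]
The coefficients form a circuit $z$, because $(1,M_1),\ldots,(1,M_m),(1,0)$ is a basis. It has an entry $-1$, and $\sum_az_a^+=\sum_az_a^-\ge\chi(m)$. Hence $\kappa_m\ge\chi(m)$.
\end{proof}

This growth is caused by the equality constraints. Suppose instead that we only require $0\le\tau\le T$ and $E[\tau;B_j]\ge\alpha_j$, where $\alpha_j\ge0$, for $1\le j\le m$. Choose $\tau_j=(t_j\wedge T)1_{B_j}$ with mean $\alpha_j$. Any feasible $\sigma$ can be scaled down to have mass exactly $\alpha_j$ on $B_j$, so the case of one constraint gives $E\psi(\tau_j)\le E\psi(\sigma)$ for all $\psi\in\Psi$. Therefore $\max_j\tau_j$ is feasible and satisfies \eq{outside} with $c=m$.

\section{Example: Copula densities under an integrable bound}\label{sec:copula}
Let the probability space be $[0,1]^2$ with Lebesgue measure, and let $\mathcal F$ be the set of probability densities $\tau\le T$ with uniform marginals. This is a feasible set of transportation with capacity constraints (see, \textit{e.g.}, \cite{KM}). The definition \eq{inside} and Lemma~\ref{lem:stoploss} apply to it without change.

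\begin{corollary}\label{cor:copula}
There is an integrable $T:[0,1]^2\to[0,\infty)$ such that $\mathcal F$ is nonempty and has no $c$-universal element for any finite $c$.
\end{corollary}

\begin{proof}
For each $L\ge1$, take the table from the proof of Theorem~\ref{th:main2}(ii) with $r=1$ and $b=L$. It has $1+L^2$ rows, as many columns and total mass $L+1$. Choose $H_0=2$ and $H_L=L^2H_{L-1}$. Then choose $d_L>0$ decreasing so quickly that, with $\mu_L=H_Ld_L^2$,
\begin{equation}\label{eq:scales}
H_Ld_L\le1\,,\qquad\sum_{L\ge1}(1+L^2)d_L\le\frac12\,,\qquad\sum_{K>L}(K+1)\mu_K\le\frac{\mu_L}L\,.
\end{equation}
Place the tables as blocks along the diagonal of $[0,\frac12]^2$, the $L$th one having square cells of side $d_L$. For $k=0,1$, let $\sigma_k=H_Lx^k_{ij}$ on the cell $(i,j)$ of the $L$th block, and let $\sigma_k=0$ on the rest of $[0,\frac12]^2$. On this square put $T=\sigma_0+\sigma_1$. The two functions $\sigma_k$ have the same marginals $g_1,g_2$ on $[0,\frac12]$, and these are bounded by $1$. With $M=\int g_1=\int g_2\le\frac12$, complete the definitions by
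\[
T(u,v)=\sigma_0(u,v)=\sigma_1(u,v)=\begin{cases}2(1-g_1(u))&u\le\frac12<v\,,\\ 2(1-g_2(v))&v\le\frac12<u\,,\\ 4M&u,v>\frac12\,.\end{cases}
\]
Then $\sigma_0,\sigma_1\in\mathcal F$, and $T\le\sigma_0+\sigma_1$ is integrable. The integral of $T$ along each line $u=u_0>\frac12$ or $v=v_0>\frac12$ equals $1$. Thus every $\tau\in\mathcal F$ equals $T$ almost everywhere outside $[0,\frac12]^2$. It follows that its masses in the $L$th block, divided by $\mu_L$, have the margins of the $L$th table.

Suppose that $\tau$ is $c$-universal and has mass $\theta\mu_L$ in the corner of the $L$th block. On the earlier blocks and outside $[0,\frac12]^2$ we have $T\le H_{L-1}=H_L/L^2$. The later blocks have total mass at most $\mu_L/L$, by \eq{scales}. Therefore, \eq{twotests} implies that
\[
E(\sigma_0-H_L/L)^+\le\mu_L/L\,,\qquad E(\sigma_1-H_L/L^2)^+\le2\mu_L\,.
\]
Apply \eq{stoploss} with these two thresholds, keeping on its left side only the corner in the first case and only the forward cells in the second. This gives
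\[
\theta-c/L\le c/L\,,\qquad L(1-\theta)-c\le2c\,.
\]
Hence $L\le5c$ for every $L$, which is impossible.
\end{proof}

Such a $T$ must be unbounded. Indeed, if $T\le c$ then, by Jensen's inequality, $E\psi(\tau/c)\le\psi(1)\le E\psi(\sigma)$ for all $\tau,\sigma\in\mathcal F$.

\section{Relation to hypothesis testing}\label{sec:testing}
Section~6 of \cite{JK} connects the problem with one constraint to the Neyman--Pearson lemma. Universal solutions are connected in a similar way to composite hypotheses. Let $\Omega=\{1,\ldots,d\}$ and let $\mathcal P$ be any nonempty compact convex set of finite nonnegative measures on $\Omega$. For a probability measure $Q$ with full support, take expectations under $Q$ and let $\mathcal F=\{dx/dQ\,|\,x\in\mathcal P\}$. Denote $\ell(S)=\min_{y\in\mathcal P}y(S)$ for $S\subset\Omega$.

\begin{proposition}\label{prop:HS}
For each $c\ge1$ the following are equivalent.
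\begin{enumerate}
\item[(i)] For every $Q$ with full support, $\mathcal F$ has a $c$-universal element.
\item[(ii)] For every chain of subsets of $\Omega$, some $x\in\mathcal P$ satisfies $x(S)\le c\,\ell(S)$ for all $S$ in the chain.
\item[(iii)] For every $Q$ with full support, some $x\in\mathcal P$ satisfies $x(S)\le c\,\ell(S)$ for all of its own level sets $S=\{dx/dQ>t\}$, $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i). After relabeling, it suffices to consider the chain $S_j=\{1,\ldots,j\}$, $1\le j\le d$. For a small $\epsilon>0$, let $Q(i)$ be proportional to $\epsilon^{-2i}$ and let $x^\epsilon\in\mathcal P$ have a $c$-universal density. Given $j$, choose $h$ so that $hQ(j)=\epsilon$. Then $hQ(i)\le\epsilon$ for $i\le j$. For $i>j$ we have $hQ(i)\ge1/\epsilon$, which exceeds the total mass of every member of $\mathcal P$. Thus \eq{stoploss} gives $x^\epsilon(S_j)-cd\epsilon\le c\,\ell(S_j)$. Any limit point of $x^\epsilon$ as $\epsilon\downarrow0$ satisfies (ii).

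Assume (ii) and fix $Q$. For $x\in\mathcal P$, let $\Phi(x)$ be the set of $y\in\mathcal P$ that satisfy $y(S)\le c\,\ell(S)$ for all level sets $S$ of $x$. This set is convex, and it is nonempty because the level sets form a chain. Since $\Omega$ is finite, every level set of $x$ is also a level set of every measure that is close enough to $x$. Hence $\Phi$ has a closed graph. By Kakutani's fixed point theorem there is an $x\in\Phi(x)$, which proves (iii).

Assume (iii) and let $\tau=dx/dQ$. For $h\ge0$, $S=\{\tau>ch\}$ and $\sigma=dy/dQ\in\mathcal F$,
\[
E(\tau-ch)^+=x(S)-chQ(S)\le c\,\big(y(S)-hQ(S)\big)\le cE(\sigma-h)^+\,.
\]
Now (i) follows from Lemma~\ref{lem:stoploss}.
\end{proof}

Suppose that $\mathcal P$ consists of probability measures and that $Q$ is tested against $\mathcal P$. With $c=1$, the measure $x$ in (iii) is a least favorable distribution, whose existence was proved by Huber and Strassen \cite{HS} for sets defined by $2$-alternating capacities. For general $c$, let $S$ be a level set of $x$. By the Neyman--Pearson lemma, no test of size at most $Q(S)$ has power greater than $x(S)$ against $x$. On the other hand, the test that rejects on $S$ has power at least $x(S)/c$ against every member of $\mathcal P$. So a single likelihood ratio statistic attains at least a fraction $1/c$ of the maximin power at each of these sizes.

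\end{document}
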